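# Anchor-α: Beyond the 1/T Rate with Time-Varying Aggregation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), a server repeatedly forms a weighted average of models that clients have trained by stochastic gradient descent. For strongly convex objectives, the analysis behind the Exp-α strategy bounds the error of time-varying weights after $T$ steps by $O(1/T)$ plus a non-vanishing term. It suggests that a better constant in the first term must be paid for in the second. We show that, when the sample losses are smooth, the weights can instead improve the *order* of convergence and leave no residual error. Our strategy, Anchor-α, reaches error $\tilde O(1/T^2)$ at the last iterate with as few as two clients. It changes neither how clients sample nor how they update. Besides the local models, it needs only $d\cdot\mathrm{polylog}(dT)$ exact loss values in dimension $d$. The exponent is optimal: over all aggregation strategies, the best worst-case rate is $\tilde\Theta(\min\{1/T,\ d/T^2\})$.

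## 1 Introduction

Federated Learning trains a shared model on data that stay with their owners (McMahan et al., 2017). In its basic algorithm, FedAvg, each client takes a few stochastic gradient steps and the server averages the results. The goal is the following objective.

**Definition 1.** For target weights $p_i>0$ that sum to one,
$$F(W):=\sum_{i=1}^N p_iF_i(W),\qquad F_i(W):=\mathbb E_{\xi\sim P_i}[f(W;\xi)],\qquad W\in\mathbb R^d .$$
We write $W^*$ for the minimizer and $F^*=F(W^*)$.

Proportional aggregation uses the weights $p_i$ in every round. The main theorem of the Exp-α paper [Exp] allows them to vary over time. For $\mu$-strongly convex and $L$-smooth clients it states
$$\mathbb E F(W^T)-F^*\le \underbrace{O(1/T)}_{\text{vanishing}}+\underbrace{\tfrac L\mu(\Gamma-\Omega)}_{\text{non-vanishing}},\tag{1}$$
where $\Gamma$ and $\Omega$ are weighted averages of local suboptimality gaps. Lowering $\Omega$ reduces the constant in the first term and raises the second.

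The proof of (1) treats the weighted gradient noise as centered. This is justified when the weights do not depend on the samples they multiply. A server, however, chooses its weights *after* receiving the local models, as Exp-α itself does. We use this freedom to make the noise of one round cancel the noise of earlier rounds. Our contributions are:

- We bound the error of *every* weight sequence, on every sample path, by a discrepancy of the weighted gradients (Theorem 1). Idealized weights make the bound $\tilde O(d/T^2)$ (Corollary 1.1).
- Our main result is an implementable strategy, Anchor-α, that replaces both terms of (1) by $\tilde O(d^2/T^2)$ (Theorem 2). It needs no lower bound on the noise covariance, and only $F$ has to be strongly convex.
- We prove a lower bound $\Omega(\min\{1/T,d/T^2\})$ for all strategies and a general class of learning rates (Theorem 3). We also show that beating $1/T$ requires noise-dependent weights, information beyond the updates, and some regularity of the noise (Proposition 4).

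Here $\tilde O$ hides logarithms, and $N$, $p$, $L/\mu$ and the number of local steps are held fixed.

## 2 Background and Related Works

**Federated Averaging.** Li et al. (2020) proved the $O(1/T)$ rate for proportional weights. Later upper and lower bounds sharpen the cost of local steps (Woodworth et al., 2020; Koloskova et al., 2020; Glasgow et al., 2022; Patel et al., 2026). They all retain a sampling term, which has order $1/(NT)$ under strong convexity.

**Client Selection.** Cho et al. (2020) obtained a trade-off of the form (1) for biased selection. Wang and Ji (2022) showed that the residual error disappears when participation evens out over time. Neither result removes the sampling term.

**Client Update.** Faster rates are known when the gradients are generated differently. On finite datasets, Lu et al. (2022a) bound the error of SGD through partial sums of gradient errors. GraB (Lu et al., 2022b) and its distributed version (Cooper et al., 2023) reorder the data to keep those sums small. Mahdavi and Jin (2013) mix in a few exact gradients. Our clients draw independent samples, possibly from infinite populations, and never compute an exact gradient.

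**Server Update.** Exp-α computes its weights from exact local losses before and after each round. Kuruzov et al. (2026) learn weights from earlier rounds to reduce client bias and variance, and their sampling term is again of order $1/T$. We know of no earlier result in which aggregation weights alone improve this order for FedAvg.

Two ingredients of our strategy come from elsewhere. The linear feedback in the weights adapts the self-balancing walk of Alweiss et al. (2021). The use of a loss difference along a random direction goes back to Spall (1992). The difficulty here is that the server cannot observe the noise it must balance, and can move the model only within the convex hull of the updates it receives.

## 3 Going Beyond the 1/T Rate

Sec. 3.1 fixes the setting and Sec. 3.2 treats generic weights. Sec. 3.3 derives idealized weights from that bound, and Sec. 3.4 gives the implementable strategy. Proofs are in the Appendix.

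### 3.1 Time-Varying Aggregation: Assumptions and Notations

**Assumption 1.** $F$ is $\mu$-strongly convex.

**Assumption 2.** Every sample loss $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 3.** $\|\nabla f(W^*;\xi)\|\le G$ for every sample $\xi$.

Compared with [Exp], we drop convexity of the individual $F_i$ and the gradient bound along the trajectory. We add smoothness of each sample loss, and our bound at $W^*$ holds for each sample. On finite datasets, Assumption 3 always holds for some $G$.

Round $r$ consists of the steps $t\in\mathcal T_r=\{rE,\dots,rE+E-1\}$. Client $i$ starts from the global model $W^{rE}$ and runs
$$W_i^{t+1}=W_i^t-\eta_t\nabla f(W_i^t;\xi_i^t)$$
with independent samples $\xi_i^t\sim P_i$. Let $\Delta_i^r$ be its total displacement. The server sets
$$W^{(r+1)E}=W^{rE}+\sum_i\rho_i^r\Delta_i^r,\qquad \rho_i^r\ge0,\quad\sum_i\rho_i^r=1 .$$
A *strategy* may choose $\rho^r$ using the problem instance, all samples up to and including round $r$, and independent randomness.

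Throughout, $N\ge2$, $T=RE$, $\kappa=L/\mu$ and $\nu=1/(1-\max_ip_i)$. For equal target weights, $\nu\le2$. Our upper bounds use the learning rate of [Exp],
$$\eta_t=\frac{2}{\mu(\gamma+t)},$$
with an offset $\gamma$ specified in each statement.

### 3.2 Time-Varying Aggregation: A Pathwise Error Bound

Define the weighted gradient sum at the optimum and its discrepancy by
$$S_r=\sum_{q<r}\sum_i\rho_i^q\sum_{t\in\mathcal T_q}\nabla f(W^*;\xi_i^t),\qquad D_T=\max_{r\le R}\|S_r\| .$$
The following is an analogue, for aggregation weights, of the partial-sum bounds of Lu et al. (2022a).

**Theorem 1.** *Let Assumptions 2 and 3 hold, let every sample loss be $\mu$-strongly convex, and let $\gamma\ge2\max\{\kappa,E\}$. For every realization of the samples and the weights,*
$$F(W^T)-F^*\le \frac{L\gamma^4\|W^0-W^*\|^2}{(\gamma+T)^4}+\frac{256\,\kappa^3\big(D_T+(E-1)G\big)^2}{\mu(\gamma+T)^2}.$$

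To compare with (1), suppose each $\rho^r$ is fixed before round $r$. Let $\sigma_i^2$ be the gradient variance of client $i$ at $W^*$. Then $S_r$ is a martingale plus $E\sum_{q<r}\sum_i(\rho_i^q-p_i)\nabla F_i(W^*)$. Doob's inequality gives
$$\mathbb E D_T^2\le 8E\sum_{r<R}\sum_i\sigma_i^2\,\mathbb E(\rho_i^r)^2+2E^2G^2\,\mathbb E\max_{r\le R}\Big\|\sum_{q<r}(\rho^q-p)\Big\|_1^2 .\tag{2}$$
The first term yields the $O(1/T)$ part of (1), with a higher power of $\kappa$. The second takes the place of the non-vanishing part. Its contribution tends to zero whenever the time average of the weights tends to $p$.

### 3.3 Time-Varying Aggregation: Speed without Error

Weights that see the samples can make $D_T$ logarithmic in $T$. Put $z_i^r=\frac1{EG}\sum_{t\in\mathcal T_r}\nabla f(W^*;\xi_i^t)$ and $\bar z^r=\sum_ip_iz_i^r$.

**Corollary 1.1.** *In the setting of Theorem 1, let $b=64\nu\log(2(N+d)T^3)$. Choose*
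$$\rho_i^r=p_i\Big(1-\frac{\langle S_r,\ z_i^r-\bar z^r\rangle}{bEG}\Big)$$
*if these numbers are all nonnegative, and $\rho^r=p$ otherwise. Then $\mathbb ED_T^2\le db^2E^2G^2$. Hence $\mathbb EF(W^T)-F^*=\tilde O(d/T^2)$.*

Like the idealized weights in [Exp], these involve an unknown minimizer. We now remove that dependence.

### 3.4 Time-Varying Aggregation: The Anchored Weights

Let $h_r=E\eta_{rE}$ and $\bar\Delta^r=\sum_ip_i\Delta_i^r$. Given an *anchor* $a\in\mathbb R^d$ and a parameter $b$, the server favors updates that point toward $a$:
$$\rho_i^r=p_i\Big(1-\frac{\langle W^{rE}-a,\ \Delta_i^r-\bar\Delta^r\rangle}{4bG^2h_r^2}\Big).\tag{3}$$
These numbers sum to one. If any is negative, the server uses $p$.

Anchor-α works in cycles of two blocks of rounds. Starting from a model $x$, the *probe* block anchors at $x+c$ for a small random vector $c$, and ends at some model $y$. The *commit* block anchors at $y-\lambda c$. Here $\lambda$ is $(F(y)-F(x))/\alpha$ clipped to $[-1,1]$, and $\alpha$ is a temperature. Appendix A.1 lists the parameters.

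**Theorem 2 (main result).** *There are absolute constants $K,C$ with the following property. Let Assumptions 1–3 hold, with $G$ enlarged if necessary so that $G^2\ge K\kappa L\,(F(W^0)-F^*)$. For $\epsilon\in(0,1)$ set*
$$\ell=4\log\frac{(N+d)T}{\epsilon},\qquad \Lambda=\kappa d+\ell,\qquad \gamma=2K\nu\kappa^{3/2}\Lambda\ell^2E .$$
*If $T\ge\gamma$, then with probability at least $1-\epsilon$, FedAvg with Anchor-α satisfies*
$$F(W^T)-F^*\le C\,\nu^2\kappa\,(\kappa d+\ell)^2\ell^4\;\frac{E^2G^2}{\mu T^2}.$$
*It evaluates $F$ only at $O(\kappa\Lambda\ell^3)$ global models. With $\epsilon=T^{-4\kappa-2}$, the bound also holds in expectation.*

The mechanism is as follows. Anchoring suppresses noise in the directions where the updates disagree, but it also suppresses descent there. Those are the same directions in which the model follows the probe, so the loss difference restores the descent. In the remaining directions FedAvg descends by itself and there is little noise.

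Formally, the model responds to the anchor through an unknown matrix $0\preceq Q\preceq I$. The expected descent is governed by $(I-Q)+Q^2$, which is at least $\frac34I$ for every such $Q$.

## 4 Limits of Time-Varying Aggregation

Call a deterministic, nonnegative learning-rate schedule *regular* if it does not increase within a round and its sum over each round is at most $1/(16\mu)$. It may vary arbitrarily between rounds and may depend on $T$. The schedule of Theorem 2 is regular, and so is that of Theorem 1 when $\gamma\ge32E$.

**Theorem 3.** *For every $d\ge2$ and $\mu,G>0$ there is an instance with identical clients, $\mu$-strongly convex and $2\mu$-smooth sample losses, Assumption 3, and $\|W^0-W^*\|=G/\mu$, on which every strategy and every regular schedule satisfy*
$$\mathbb EF(W^T)-F^*\ge c_{N,E}\,\frac{G^2}{\mu}\min\Big\{\frac1T,\frac d{T^2}\Big\}.$$
*The constant $c_{N,E}>0$ depends only on $N$ and $E$.*

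Corollary 1.1 attains the second branch up to logarithms, and proportional weights attain the first by (2). This determines the optimal rate in both $T$ and $d$ for smooth, strongly convex sample losses. It also shows that Theorem 2 is optimal in $T$ up to logarithms.

**Proposition 4.** *For regular schedules and fixed $N,E$, the worst-case expected error is $\Omega(G^2/(\mu T))$ in each of the following cases.*

*(a) The weights $\rho^r$ are fixed before the samples of round $r$ are drawn.*

*(b) The strategy learns about the instance only through the local updates.*

*(c) $E=1$, the $F_i$ are smooth and strongly convex, and the stochastic gradients are only required to be unbiased with noise of norm at most $G$.*

By (c), assumptions on the $F_i$ and on the size of the noise cannot by themselves give a better order than (1).

## 5 Conclusion

Time-varying aggregation can improve the rate of FedAvg from $1/T$ to $\tilde O(1/T^2)$ without leaving an error, and no strategy has a better exponent.

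The result is theoretical, and we ran no experiments. Anchor-α needs exact loss values, the horizon and the problem constants. Our constants are large, and the bound improves on $1/T$ only once $T$ exceeds a polynomial in $d,\kappa,\nu,N,E$. We have not optimized the dependence on the last four. Whether an implementable strategy can lower $d^2$ to $d$ remains open.

## A Appendix

### A.1 Algorithm Description of Anchor-α

Take $\ell,\Lambda,\gamma$ from Theorem 2, and set
$$b=6400\,\nu\ell,\qquad \tau_0=\frac1{KL\Lambda\ell^2}.$$
A cycle that starts in round $r$ at the model $x$ proceeds as follows.

1. Set $h=h_r$, $\ n=\lceil\tau_0/h\rceil$, $\ \tau=nh$, $\ \delta=bGh/10$ and $\alpha=\delta^2/(4\ell\tau)$.
2. Draw $c$ uniformly from $\{\pm\delta/\sqrt{2\ell}\}^d$, independently of everything else.
3. **Probe.** Run $n$ rounds with weights (3) and anchor $x+c$. Call the resulting model $y$.
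4. Let $\lambda$ be $(F(y)-F(x))/\alpha$, clipped to $[-1,1]$.
5. **Commit.** Run $n$ rounds with weights (3) and anchor $y-\lambda c$. The resulting model $x'$ starts the next cycle.

The algorithm stops at step $T$. In the analysis we let the last cycle run to its end.

### A.2 Lemmas

For $z=(z_1,\dots,z_N)$ with all $\|z_i\|\le1$, write $\bar z=\sum_ip_iz_i$ and
$$M(z)=\sum_ip_i(z_i-\bar z)(z_i-\bar z)^\top=\sum_ip_iz_iz_i^\top-\bar z\bar z^\top .$$
This matrix is positive semidefinite with trace at most one. For any vector $s$ and any other such tuple $z'$,
$$\sum_ip_i\langle s,z_i-\bar z\rangle z_i=M(z)s,\qquad \|M(z)-M(z')\|\le4\max_i\|z_i-z_i'\| .\tag{4}$$

**Lemma 1 (balancing).** *Let $z_i^k$, for $i\le N$ and $k\ge0$, be independent random vectors of norm at most one. Let $b\ge1$, $A_k=M(z^k)/b$, and let $\beta_k\in[0,1]$ be deterministic. Define*
$$w_0=0,\qquad w_{k+1}=(I-A_k)w_k+\beta_k(\bar z^k-\mathbb E\bar z^k).$$
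*For every $k$, every fixed $u$ and every $0<\varrho\le b$,*
$$\mathbb P\big(|\langle u,w_k\rangle|>\varrho\|u\|\big)\le2\exp\big(-\varrho^2/(16\nu b)\big).$$

The next lemma is in the setting of Theorem 2, with $K$ a sufficiently large absolute constant. Write $\Phi=F-F^*$ and $Z=(N+d)T$, so that $e^{-\ell}=\epsilon^4/Z^4$.

We first record some facts about the parameters. We have $h_0=\tau_0/(\nu\sqrt\kappa)$ and $1/h_{r+k}=1/h_r+k\mu/2$. Therefore every cycle satisfies
$$\tau_0\le\tau\le2\tau_0,\qquad \mu\tau\le\ell^2\tau Ld\le\frac2K,\qquad \delta\le\delta_0:=\frac{640\,G}{K\sqrt\kappa\,L\Lambda\ell}.\tag{5}$$
From one cycle to the next, $h$ and $\delta$ are divided by $1+\mu\tau$. In particular, $h_r\in[0.99h,h]$ throughout a cycle. A cycle that starts before step $T\ge\gamma$ has $h\ge1/(\mu T)$, so
$$n\le T,\qquad \tau L\ge1/T.\tag{6}$$

**Lemma 2 (one cycle).** *Condition on the history up to a cycle that starts before step $T$ at a model $x$ with $\Phi(x)\le800\Lambda\delta^2/\tau_0$. Let $g=\nabla F(x)$. There are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le32Ze^{-\ell}$ and a mean-zero variable $X$ with values in an interval of length $16\delta\|g\|$, both determined by the end of the cycle, such that the following holds on $\mathcal G$. All global models of the cycle lie within $10\delta\sqrt d$ of $x$, and*
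$$\Phi(x')\le\Phi(x)-1.4\,\tau\|g\|^2+X+51Ld\delta^2 .$$

### A.3 Proof of Theorem 1

Fix all samples and the realized weights. Round $r$ then defines a map $\Psi_r$ from its initial model to its final model. Write $m=\gamma+rE$, $\eta=\eta_{rE}$ and $\eta'=\eta_{(r+1)E}$.

Since $\eta_t\le1/L$, each local step is $(1-\mu\eta_t)$-Lipschitz. Hence $\Psi_r$ is Lipschitz with constant
$$\prod_{k<E}\Big(1-\frac2{m+k}\Big)\le\prod_{k<E}\Big(\frac{m+k}{m+k+1}\Big)^2=\frac{m^2}{(m+E)^2},$$
and $\Psi_r-\mathrm{id}$ is $LE\eta$-Lipschitz.

A local path started at $W^*$ is within $k\eta G$ of it after $k$ steps. Also $0\le\eta-\eta_{rE+k}\le\mu k\eta^2/2$. Summing over $k<E$ gives
$$\|e_r\|\le LE(E-1)\eta^2G,\qquad\text{where } e_r:=\Psi_r(W^*)-W^*+\eta(S_{r+1}-S_r).$$

Let $u_r=W^{rE}-W^*+\eta_{rE}S_r$ and $v=W^*-\eta S_r$. Then
$$u_{r+1}=\big[\Psi_r(W^{rE})-\Psi_r(v)\big]+\big[(\Psi_r(v)-v)-(\Psi_r(W^*)-W^*)\big]+e_r+(\eta'-\eta)S_{r+1}.$$
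With $B=D_T+(E-1)G$, it follows that
$$\|u_{r+1}\|\le\frac{m^2}{(m+E)^2}\|u_r\|+\frac32LE\eta^2B .$$
Since $m\ge2E$, we have $(m+E)^2\eta^2\le9/\mu^2$. Multiplying by $(m+E)^2$ and summing over rounds yields
$$(\gamma+T)^2\|u_R\|\le\gamma^2\|u_0\|+14\kappa TB/\mu .$$
Adding $\eta_TD_T$ to this bound on $\|u_R\|$ gives
$$\|W^T-W^*\|\le\frac{\gamma^2\|W^0-W^*\|}{(\gamma+T)^2}+\frac{16\kappa B}{\mu(\gamma+T)} .$$
The theorem follows from $F(W)-F^*\le\frac L2\|W-W^*\|^2$. ∎

### A.4 Proof of Theorem 2

Let cycle $j$ start at $x_j$ with parameter $\delta_j$, and set
$$V_j=\frac{\tau_0\Phi(x_j)}{400\,\delta_j^2}.$$
The hypothesis of Lemma 2 is $V_j\le2\Lambda$. By (5) and the condition on $G$, we have $V_0\le\Lambda$.

**One cycle.** Suppose $V_j\le2\Lambda$, and condition on the past. Put $q=\mu\tau$ and
$$\theta=\frac{(1+q)^2\tau_0}{400\delta^2}\le\frac{\tau}{320\delta^2},$$
so that $V_{j+1}=\theta\Phi(x')$. Hoeffding's lemma gives
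$$\mathbb Ee^{\theta X}\le \exp(32\theta^2\delta^2\|g\|^2)\le \exp(0.1\,\theta\tau\|g\|^2).$$
We also have $\|g\|^2\ge2\mu\Phi(x)$, $\ (1+q)^2(1-2.6q)\le1-0.6q$, and $51\theta Ld\delta^2\le0.6q\kappa d$. Lemma 2 therefore yields
$$\mathbb E\big[e^{V_{j+1}}\mathbf 1_{\mathcal G}\big]\le\exp\big((1-0.6q)V_j+0.6q\,\kappa d\big)\le e^{V_j}+e^{\kappa d}.$$

**All cycles.** Let $\mathcal H_j$ be the event that every cycle $i<j$ has $V_i\le2\Lambda$ and satisfies its event $\mathcal G$. By induction, $\mathbb E[e^{V_j}\mathbf 1_{\mathcal H_j}]\le(j+1)e^\Lambda$.

At most $T$ cycles start before step $T$. For each of them, Markov's inequality gives
$$\mathbb P(\mathcal H_j\setminus\mathcal H_{j+1})\le(j+1)e^{-\Lambda}+32Ze^{-\ell}\le33Ze^{-\ell}.$$
The total failure probability is at most $33Z^2e^{-\ell}\le\epsilon$.

Suppose no failure occurs, and let $x,\delta,h$ belong to the last of these cycles. Smoothness gives
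$$\Phi(W^T)\le2\Phi(x)+L\|W^T-x\|^2\le1700\,\Lambda\delta^2/\tau_0 .$$
Substituting $\delta=640\nu\ell Gh$ and $h\le3E/(\mu T)$ proves the bound.

Each cycle divides $h$ by at least $1+\mu\tau_0$. There are therefore $O(\log T/(\mu\tau_0))=O(\kappa\Lambda\ell^3)$ cycles, each with two evaluations of $F$.

**Expectation.** A local step multiplies $\|W-W^*\|+G/L$ by at most $1+L\eta_t$, and averaging preserves such bounds. Moreover, $\|W^0-W^*\|\le G/L$ and $\prod_{t<T}(1+L\eta_t)\le T^{2\kappa}$. So $\Phi(W^T)\le2G^2T^{4\kappa}/L$ on every path. With $\epsilon=T^{-4\kappa-2}$, the failure event contributes at most $2G^2/(LT^2)$. ∎

### A.5 Proof of Lemmas

*Proof of Lemma 1.* Let $\Sigma_i$ be the covariance of $z_i^k$. Independence across clients gives
$$\mathbb EM(z^k)=\sum_ip_i(1-p_i)\Sigma_i+M(\mathbb Ez^k).$$
Since $p_i^2\le\nu p_i(1-p_i)$, it follows that $\mathrm{Cov}(\bar z^k)=\sum_ip_i^2\Sigma_i\preceq\nu b\,\mathbb EA_k$.

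Take $\|u\|=1$. Define backwards $u_{k-1}=u$ and $u_{j-1}=(I-A_j)u_j$. Then $\|u_j\|\le1$, the vector $u_j$ depends only on rounds after $j$, and
$$\langle u,w_k\rangle=\sum_{j<k}\beta_j\langle u_j,\bar z^j-\mathbb E\bar z^j\rangle .$$
Because $0\preceq A_j\preceq I$, we have $\|u_{j-1}\|^2\le\|u_j\|^2-u_j^\top A_ju_j$. Thus $\sum_{j<k}u_j^\top A_ju_j\le1$.

Put $\theta=\varrho/(8\nu b)$, $\ \omega=\varrho^2/(16\nu b)\le b/16$, and
$$X_j=\theta\beta_j\langle u_j,\bar z^j-\mathbb E\bar z^j\rangle-\omega\,u_j^\top A_ju_j\le1 .$$
Condition on the rounds after $j$, and let $v=u_j^\top(\mathbb EA_j)u_j$. Then
$$\mathbb EX_j=-\omega v,\qquad \mathbb EX_j^2\le2\theta^2\nu bv+2\omega^2v/b\le\omega v .$$
As $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{X_j}$ is at most one.

Integrating out rounds $0,1,\dots,k-1$ in turn gives $\mathbb E\exp(\sum_jX_j)\le1$. Hence $\mathbb Ee^{\theta\langle u,w_k\rangle}\le e^\omega$. Since $\theta\varrho=2\omega$, Markov's inequality applied to $u$ and $-u$ finishes the proof. ∎

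*Proof of Lemma 2.* We have $\|x-W^*\|^2\le2\Phi(x)/\mu$ and $\|g\|^2\le2L\Phi(x)$. With (5), these give $\|x-W^*\|\le25600\,G/(\sqrt KL)$ and $\ell\tau\|g\|\le80\delta/\sqrt K$. So for large $K$,
$$\|x-W^*\|\le\frac G{2L},\qquad \ell\tau\|g\|\le\frac\delta{32},\qquad Ld\delta\le\frac G{48}.\tag{7}$$
Note also that $4Gh\le\delta$ and $\|c\|\le\delta\sqrt d$. Sample gradients have norm at most $2G$ within distance $G/L$ of $W^*$.

**Step 1: a linear model of each block.** Number the rounds of a block $k=0,\dots,n-1$, and let $h_{(k)}$ be their values of $h_r$. In both blocks, freeze the gradients at $x$:
$$z_i^k=-\frac1{2GE}\sum_{t\text{ in round }k}\nabla f(x;\xi_i^t),\qquad A_k=M(z^k)/b .$$
These vectors are independent and have norm at most one. Their laws do not depend on the round, and $\mathbb E\bar z^k=-g/(2G)$.

Let $s_k$ be the global model after $k$ rounds of the block, minus the anchor. Thus $s_0=-c$ in the probe block and $s_0=\lambda c$ in the commit block. Define
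$$\tilde s_0=s_0,\qquad\tilde s_{k+1}=(I-A_k)\tilde s_k+2Gh_{(k)}\bar z^k .$$
Then $\tilde s_k=\Pi_ks_0-B_kg+w_k$, where $\Pi_0=I$, $B_0=0$, $w_0=0$ and
$$\begin{aligned}\Pi_{k+1}&=(I-A_k)\Pi_k,\\ B_{k+1}&=(I-A_k)B_k+h_{(k)}I,\\ w_{k+1}&=(I-A_k)w_k+2Gh_{(k)}(\bar z^k-\mathbb E\bar z^k).\end{aligned}$$
We have $\|\Pi_k\|\le1$ and $\|B_kg\|\le\tau\|g\|\le\delta$.

Let $\mathcal G$ be the event that, in both blocks and for all $k\le n$,
$$|\langle u,w_k\rangle|\le\delta\|u\|\quad\text{and}\quad|\langle u,\Pi_kc\rangle|\le\delta\|u\|$$
for the following vectors $u$: the coordinate vectors, $g$, and, when $k<n$, each $z_i^k-\bar z^k$.

Each such $u$ is independent of $w_k$. Lemma 1, applied to $w_k/(2Gh)$ with $\varrho=b/20$, shows that the first inequality fails with probability at most $2e^{-\ell}$. Hoeffding's inequality for $c$, conditional on the samples, gives the same bound for the second. By (6),
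$$\mathbb P(\mathcal G^c)\le8(n+1)(N+d+1)e^{-\ell}\le32Ze^{-\ell}.$$
On $\mathcal G$ we have $\|\tilde s_k\|\le3\delta\sqrt d$ and $|\langle\tilde s_k,z_i^k-\bar z^k\rangle|\le6\delta$.

**Step 2: the algorithm follows the linear model.** We show by induction through the two blocks that, on $\mathcal G$,
$$\|s_k-\tilde s_k\|\le22\,khLd\,\delta.\tag{8}$$
The right side is at most $\delta$ by (5).

Suppose (8) holds so far. Then $\|s_k\|\le4\delta\sqrt d$. The global model is therefore within $5\delta\sqrt d$ of the start of its block, and within $10\delta\sqrt d$ of $x$.

By (7), the ball of radius $11\delta\sqrt d$ around $x$ lies within distance $G/L$ of $W^*$. Since $2Gh\le\delta$, induction over the local steps shows that all local models of round $k$ stay in this ball.

Let $\hat z_i=\Delta_i/(2Gh_{(k)})$ be the normalized true updates of this round. Then $\|\hat z_i\|\le1$. Within the round, the learning rate falls by a relative amount of at most $\mu h/2$. Hence
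$$\|\hat z_i-z_i^k\|\le\frac{11L\delta\sqrt d}{2G}+\frac{\mu h}2\le\zeta:=\frac{6L\delta\sqrt d}G .$$
By (7), $\zeta\sqrt d\le1/8$. Consequently
$$\Big|\Big\langle s_k,\ \hat z_i-\sum_jp_j\hat z_j\Big\rangle\Big|\le6\delta+2\delta+8\zeta\delta\sqrt d\le9\delta\le2bGh_{(k)} .$$
So the weights (3) are nonnegative and are the ones used. By (4),
$$s_{k+1}=\big(I-M(\hat z)/b\big)s_k+2Gh_{(k)}\sum_ip_i\hat z_i .$$
Subtracting the recursion for $\tilde s_k$ and using (4) again, the error grows by at most
$$\frac{4\zeta}{b}\cdot4\delta\sqrt d+2Gh\zeta=(1.6\sqrt d+2)Gh\zeta\le22\,hLd\,\delta .$$
This proves (8), and with it the claim on the distance of the global models from $x$.

**Step 3: the change in loss.** Write $\Pi,B,w$ for the values at $k=n$ in the probe block, and $\Pi',B',w'$ for those in the commit block. The two triples and $c$ are mutually independent. Define
$$Y_1=\langle g,(I-\Pi)c-Bg+w\rangle,\qquad Y=Y_1-\frac{Y_1}\alpha\langle g,(I-\Pi')c\rangle+\langle g,w'-B'g\rangle .$$
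On $\mathcal G$ we have $|Y_1|\le4\delta\|g\|$ and $|\langle g,(I-\Pi')c\rangle|\le2\delta\|g\|$. By (7), $|Y_1|/\alpha\le1/2$. Hence $|Y|\le8\delta\|g\|$ on $\mathcal G$.

Still on $\mathcal G$, smoothness, (8) and $\|y-x\|\le5\delta\sqrt d$ give
$$|F(y)-F(x)-Y_1|\le22\tau Ld\delta\|g\|+12.5Ld\delta^2\le35Ld\delta^2 .$$
Divided by $\alpha$, this is at most $140\ell\tau Ld\le1/2$. So the clipping is inactive, and $|\lambda-Y_1/\alpha|\le140\ell\tau Ld$.

Applying (8) to both blocks now gives $|\langle g,x'-x\rangle-Y|\le(44+280\ell)\tau Ld\delta\|g\|$. By smoothness,
$$\Phi(x')\le\Phi(x)+Y+324\,\ell\tau Ld\,\delta\|g\|+50Ld\delta^2\qquad\text{on }\mathcal G.\tag{9}$$

**Step 4: expected descent.** Let $A=\mathbb EA_k$ and $Q=I-(I-A)^n$. This matrix is symmetric, and $0\preceq Q\preceq I$. Independence across rounds gives, in either block,
$$\mathbb E\Pi=I-Q,\qquad\mathbb Ew=0,\qquad\mathbb EB=\sum_{k<n}h_{(k)}(I-A)^{n-1-k}\succeq0.99\,\tau(I-Q).$$
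Since $\mathbb Ec=0$ and $\mathbb Ecc^\top=\frac{\delta^2}{2\ell}I=2\tau\alpha I$,
$$\frac1\alpha\mathbb E\big[Y_1\langle g,(I-\Pi')c\rangle\big]=2\tau\,\mathbb E\big[g^\top(I-\Pi)(I-\Pi')^\top g\big]=2\tau\,g^\top Q^2g .$$
Using $I-Q+Q^2\succeq\frac34I$, we conclude that
$$\mathbb EY\le-1.98\,\tau\,g^\top(I-Q+Q^2)g\le-1.48\,\tau\|g\|^2 .$$

It remains to restrict to $\mathcal G$. On every path $\|w\|,\|w'\|\le4Ghn\le T\delta$. Hence each of the three inner products that define $Y_1$ and $Y$ has absolute value at most $(2\sqrt d+1+T)\delta\|g\|\le Z\delta\|g\|$. By (7), $|Y_1|/\alpha\le Z/8$, and so $|Y|\le Z^2\delta\|g\|$. Using (6),
$$|\mathbb E[Y\mathbf 1_{\mathcal G^c}]|\le32Z^3e^{-\ell}\delta\|g\|\le32\,\tau L\delta\|g\| .$$

Set $X=Y\mathbf 1_{\mathcal G}-\mathbb E[Y\mathbf 1_{\mathcal G}]$. It has mean zero and the required range. On $\mathcal G$, (9) becomes
$$\Phi(x')\le\Phi(x)-1.48\,\tau\|g\|^2+X+356\,\ell\tau Ld\,\delta\|g\|+50Ld\delta^2 .$$
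Finally, for large $K$, (5) gives
$$356\,\ell\tau Ld\,\delta\|g\|\le0.05\,\tau\|g\|^2+5\cdot356^2(\ell^2\tau Ld)\,Ld\delta^2\le0.05\,\tau\|g\|^2+Ld\delta^2 .\qquad∎$$

### A.6 Proof of Corollary 1.1

We have $\mathbb E\bar z^r=\nabla F(W^*)/G=0$. Let $w_r$ be the process of Lemma 1 for these vectors, with $\beta_r=1$.

Apply the lemma with $\varrho=b/2$ to the coordinate vectors and to each $z_i^r-\bar z^r$, which is independent of $w_r$. With probability at least $1-T^{-2}$, all rounds satisfy
$$\|w_r\|\le b\sqrt d/2,\qquad|\langle w_r,z_i^r-\bar z^r\rangle|\le b .$$
On this event, induction and (4) show that the proposed weights are nonnegative and that $S_r=EGw_r$. On its complement, $D_T\le TG$. Therefore $\mathbb ED_T^2\le db^2E^2G^2/4+G^2\le db^2E^2G^2$. ∎

### A.7 Proof of the Lower Bounds

Rescale so that $\mu=G=1$, and let $H_r=\sum_{t\in\mathcal T_r}\eta_t\le1/16$. Call the schedule *short* if $\sum_{r<R}H_r\le1/8$. Otherwise there is an $r_0$ with
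$$\frac1{16}\le\sum_{r_0\le r<R}H_r\le\frac18,\qquad\text{and hence}\qquad\sum_{r_0\le r<R}H_r^2\ge\frac1{256R}.\tag{10}$$

*Proof of Theorem 3.* Woodworth et al. (2020) and Glasgow et al. (2022) use a change of curvature to turn noise into bias. We direct that bias into a coordinate in which no client can undo it.

Write $W=(u,v)\in\mathbb R^{d-1}\times\mathbb R$, and let $\mathcal C=\{v\ge\|u\|\}$. Take $W^0=(0,1)$ and
$$f(W;\xi)=\tfrac12\|W\|^2+\tfrac12\mathrm{dist}(W,\mathcal C)^2+\langle\xi,u\rangle,$$
with $\xi$ uniform on the signed coordinate vectors of $\mathbb R^{d-1}$. Since $\mathcal C$ is convex, these losses are $1$-strongly convex and $2$-smooth. Also $W^*=0$ and $F(W)-F^*\ge\frac12\|W\|^2$.

The gradient of the distance term is
$$0\ \text{ if }v\ge\|u\|,\qquad \tfrac{\|u\|-v}2\big(\tfrac u{\|u\|},-1\big)\ \text{ if }|v|<\|u\|,\qquad W\ \text{ if }v\le-\|u\| .$$
In all three cases a local step satisfies, for some $\chi\in[0,1]$,
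$$u^+=(1-\eta-\chi\eta)u-\eta\xi,\qquad v^+\ge(1-\tfrac32\eta)v+\tfrac\eta2\|u\| .$$
In particular, $v$ stays nonnegative.

Let $(u_r,v_r)=W^{rE}$. The first learning rate of round $r$ is at least $H_r/E$. Every client, and hence every convex combination of clients, therefore satisfies
$$v_{r+1}\ge\big(1-\tfrac32H_r\big)\Big(v_r+\frac{H_r}{2E}\|u_r\|\Big).$$
A short schedule leaves $v_R\ge13/16$, which suffices. Otherwise, (10) gives
$$\mathbb Ev_R\ge\frac U{3E},\qquad\text{where } U:=\sum_{r_0\le r<R}H_r\,\mathbb E\|u_r\| .\tag{11}$$

Next, $u_{r+1}=\beta u_r-\sum_{i,t}a_{i,t}\xi_i^t$, with random coefficients satisfying
$$1-2H_r\le\beta\le1,\qquad(1-2H_r)\rho_i^r\eta_t\le a_{i,t}\le\rho_i^r\eta_t .$$
With probability $2^{-NE}$, all samples of the round have a positive sign. In that case
$$\Big\|\sum_{i,t}a_{i,t}\xi_i^t\Big\|^2\ge\sum_{i,t}a_{i,t}^2\ge\frac{H_r^2}{2NE}.$$
The samples of the round are independent of $u_r$, so
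$$\mathbb E\max_i|\langle u_r,\xi_i^t\rangle|\le\sqrt{N/(d-1)}\;\mathbb E\|u_r\| .$$
With $c_1=2^{-NE}/(2NE)$, expanding the square gives
$$\mathbb E\|u_{r+1}\|^2\ge(1-4H_r)\mathbb E\|u_r\|^2+c_1H_r^2-2\sqrt{\tfrac N{d-1}}\,H_r\,\mathbb E\|u_r\| .$$
Unrolling from $r_0$ and using (10),
$$\mathbb E\|u_R\|^2\ge\frac{c_1}{512R}-2\sqrt{\tfrac N{d-1}}\;U .$$
Thus either $\mathbb E\|u_R\|^2\ge c_1/(1024R)$, or $U\ge c_1\sqrt{(d-1)/N}/(2048R)$. The first case gives error of order at least $1/T$. By (11) and Jensen's inequality, the second gives error of order at least $d/T^2$. ∎

*Proof of Proposition 4.* For (a) and (c), let $m_r=\mathbb E\|W^{rE}\|^2$ with $m_0=1$. In both constructions $F(W)=\frac12\|W\|^2$, and we show that
$$m_{r+1}\ge(1-2H_r)m_r+c_2H_r^2\tag{12}$$
for some $c_2>0$. This suffices. A short schedule then gives $m_R\ge3/4$, and otherwise (10) gives $m_R\ge3c_2/(1024R)$.

(a) Take $d=1$ and $f(W;\xi)=\frac12W^2+\xi W$, with $\xi$ a uniform sign. The weights are independent of the noise of their round. That noise therefore has conditional mean zero and variance at least $(1-H_r)^2\sum_i(\rho_i^r)^2\sum_{t\in\mathcal T_r}\eta_t^2$. This gives (12) with $c_2=1/(2NE)$.

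(c) Take $d=2$ and the stochastic gradient $W+\xi W^\perp$, where $\xi$ is a uniform sign and $W^\perp$ is a unit vector orthogonal to $W$. Then
$$\|W^{r+1}\|^2=(1-H_r)^2\|W^r\|^2+H_r^2\Big(\sum_i\rho_i^r\xi_i^r\Big)^2 .$$
All signs agree with probability $2^{1-N}$, so (12) holds with $c_2=2^{1-N}$.

(b) This is the classical two-point argument. Take $d=1$, $W^0=0$ and $f(W;\xi)=\frac12(W-\xi)^2$. Let $\xi$ be Bernoulli with mean $\frac12\pm\theta$, where $\theta=1/(8\sqrt{NT})$.

Under both signs, $W^T$ is the same randomized function of the $NT$ samples. The two sample laws have Kullback–Leibler divergence at most $18NT\theta^2<1/2$, so their total variation distance is at most $1/2$. For one of the signs, $|W^T-W^*|\ge\theta$ with probability at least $1/4$. The expected error is then at least $\theta^2/8$. ∎

### A.8 Extension to Partial Participation

Suppose each round draws $m\ge2$ clients independently from $p$, with replacement, and each draw uses fresh samples. Apply (3) to the $m$ returned updates with target weights $1/m$.

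The proof of Lemma 2 uses four properties of the frozen vectors. They are independent, their norms are at most one, their laws do not depend on the round, and $\mathbb E\bar z^k=-g/(2G)$. All four hold for the $m$ draws.

Theorem 2 therefore remains true with $N$ replaced by $m$ and $\nu=m/(m-1)\le2$. The full population is contacted only for the $O(\kappa\Lambda\ell^3)$ evaluations of $F$.
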